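\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LP}{\mathcal{L}_P}
\newcommand{\LI}{\mathcal{L}_I}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}

\title{Drawing Stability Diagrams with the Integral Layer: A Dichotomy for Multiplex PI Consensus of Irreducible Families of Linear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which regions of the plane of proportional and integral gains can be the stability diagram of a multiplex PI network with undirected layers. Fix finitely many types of linear agents with no common nontrivial invariant subspace, in proportions that make the average dynamics Hurwitz. If the types share a non-strict quadratic Lyapunov function, any connected layers give consensus for all positive gains. Otherwise, the diagram can be prescribed on any two disjoint compact sets of positive gains by choosing the integral layer alone. Namely, if the proportional layer is a unit-weight ring with long enough runs of each type, a weighted integral layer with $O(N)$ links makes the network of $N$ agents stable on the first set and unstable on the second. Exact shapes cannot be prescribed in general: no diagram has an arc of an ellipse in its boundary.
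\end{abstract}

\end{frontmatter}

\section{Introduction}

Tuning a distributed controller usually comes down to choosing a few global gains once the links have been laid out. For proportional-integral (PI) consensus there are two such gains, $\sigma_P$ and $\sigma_I$. The pairs that give consensus form a plane region, the \emph{stability diagram}. Rules such as ``raise the proportional gain'' or ``interpolate between two settings that work'' are assumptions about its shape.

Burbano and di Bernardo \cite{BdB} introduced a multiplex strategy in which the two actions use different graphs. They proved that, if the average node dynamics has a negative definite symmetric part, a large $\sigma_P$ gives consensus for every connected integral layer. They also computed diagrams for eight agents of three types, keeping a ring as the proportional layer, and saw the shape change with the integral layer. This suggests an inverse problem. \emph{If the agents and the proportional layer are given, which diagrams can the integral layer produce?}

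In this paper we show that, for irreducible families of agent types with Hurwitz average, one linear matrix inequality decides between two extremes (Theorem~\ref{th:main}). If it is feasible, every diagram is the whole quadrant. If it is not, stability and instability can be assigned at will on two disjoint compact sets, provided the proportional layer has bounded degrees and long enough runs of each type. The second alternative covers the three types of \cite{BdB}. It also covers families in which every agent, and every average of agents, is stable. We then show that even a disc cannot be obtained exactly (Theorem~\ref{th:rigid}).

\subsection{Relevant previous work}

Disconnected stability regions are known. Duan, Chen and Huang \cite{Duan} obtained any number of synchronization intervals for one coupling parameter, by designing the node dynamics and the inner coupling matrix in growing dimension. Gryazina and Polyak \cite{GP} bounded the number of stability regions for systems with one or two parameters. Feng and Lavaei \cite{FL} found exponentially many components in high-dimensional sets of decentralized gains. These results count components. Here the region itself is prescribed in two dimensions, up to an arbitrarily thin margin, and the node dynamics are given rather than designed.

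For PI coupling, synchronization regions of identical nodes have been computed through master stability functions; see the survey \cite{Survey}. Exact robust PI gain regions for a class of uncertain plants are derived in \cite{Zhao}. We know of no earlier work on the inverse problem above.

Our proof borrows four ideas. Fast rotation averages a linear system, as in stabilization by rotation \cite{CDI,DF}. Dissipation can be imitated by many lossless oscillators \cite{SDD}. The absence of a common Lyapunov function has a dual certificate \cite{Boyd}. A large resolvent gives a small destabilizing perturbation \cite{HP}. The main new step is to build, from the given agents only, a perturbation that acts near one chosen pair of gains and is negligible away from it.

\section{Preliminaries}

We write $\one$ for the vector of ones, $\|\cdot\|$ for the spectral norm and $\He X=(X+X^*)/2$. A scalar added to a matrix multiplies the identity. A matrix is \emph{unstable} if it has an eigenvalue with positive real part. Graphs are undirected, with positive weights.

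We use Runge's theorem, the bounded real lemma, the small-gain theorem and the structure of finite-dimensional semisimple algebras in their standard forms. We also need three published results.

\begin{lem}\label{lem:known}
\begin{enumerate}
\item[i)] \cite{Formanek,Razmyslov} For every $q$ there is a multilinear noncommutative polynomial with rational coefficients whose values on $\C^{q\times q}$ are scalar matrices, not all zero.
\item[ii)] \cite{BSS} For every Laplacian $\mathcal L$ on $N$ nodes and $\epsilon\in(0,1)$, some graph with $O(N/\epsilon^2)$ links has a Laplacian $\mathcal L'$ with $(1-\epsilon)\mathcal L\preceq\mathcal L'\preceq(1+\epsilon)\mathcal L$.
\item[iii)] \cite{Ledoux} A $1$-Lipschitz function of a uniform unit vector in $\R^q$ differs from its mean by more than $\epsilon$ with probability at most $2e^{-cq\epsilon^2}$, where $c>0$ is absolute.
\end{enumerate}
\end{lem}

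\begin{lem}\label{lem:avg}
Let $\Lambda=\diag\{\omega_1I,\dots,\omega_qI\}$, with real $\omega_a$ at mutual distance at least $h$. Let $K_0$ be the block diagonal part of a matrix $K$. For large $h$, the matrix $\ii\Lambda+K$ is similar to $\ii\Lambda+K_0+O(1/h)$. The constants depend only on $q$ and a bound on $\|K\|$.
\end{lem}
\begin{pf*}{Proof.}
Set $Y_{aa}=0$ and $Y_{ab}=\ii K_{ab}/(\omega_a-\omega_b)$. Then $Y=O(1/h)$ and
\[
(\ii\Lambda+K)(I+Y)=(I+Y)(\ii\Lambda+K_0)+KY-YK_0 .
\]
\end{pf*}

\section{Problem statement and stability diagrams}

Consider $N$ agents $\dot x_i=A_ix_i+b_i+u_i$, with $x_i\in\R^n$ and constant biases $b_i$. As in the example of \cite{BdB}, there is no open-loop coupling. The proportional and integral layers $\mathscr G_P$ and $\mathscr G_I$ have Laplacians $\LP$ and $\LI$. With $\widehat A=\diag\{A_1,\dots,A_N\}$, the closed loop is
\begin{equation}\label{eq:loop}
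\begin{aligned}
\dot x&=(\widehat A-\sigma_P\LP\otimes I_n)x+z+b,\\
\dot z&=-\sigma_I(\LI\otimes I_n)x,\qquad \textstyle\sum_i z_i=0 .
\end{aligned}
\end{equation}
Let $a(\sigma_P,\sigma_I)$ be the largest real part of its eigenvalues on the subspace $\sum_iz_i=0$. The \emph{stability diagram} is
\[
\mathcal D=\{(\sigma_P,\sigma_I)\in(0,\infty)^2:\ a(\sigma_P,\sigma_I)<0\}.
\]
Put $\Psi_{11}=N^{-1}\sum_iA_i$. If $\Psi_{11}$ is nonsingular and $\mathscr G_I$ is connected, the unique equilibrium of \eqref{eq:loop} is a consensus state \cite{BdB}, so gains in $\mathcal D$ give consensus. A number $s\ne0$ is an eigenvalue exactly when
\begin{equation}\label{eq:eig}
\bigl[s-\widehat A+(\sigma_P\LP+s^{-1}\sigma_I\LI)\otimes I_n\bigr]x=0
\end{equation}
has a solution $x\neq0$.

\begin{prop}\label{prop:eig}
Let $\Psi_{11}$ be Hurwitz, $\mathscr G_I$ connected and the gains positive. If $(x,z)$ is an eigenvector whose eigenvalue $s$ has $\re s\ge0$, then $s\ne0$ and $x$ is not of the form $\one\otimes v$.
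\end{prop}
\begin{pf*}{Proof.}
If $x=\one\otimes v$, summing over the agents gives $sv=\Psi_{11}v$. Then $x=0$ and $z=0$, a contradiction. If $s=0$, then $(\LI\otimes I_n)x=0$, so $x$ has that form.
\end{pf*}

Thus, outside $\mathcal D$, some mode of disagreement fails to decay.

The matrices $A_i$ are taken from a list of \emph{types} $E_1,\dots,E_m\in\R^{n\times n}$, with nominal fractions $\phi_j\ge0$ summing to one. Throughout Section~\ref{sec:an} we assume:
\begin{enumerate}
\item[A1] The family is \emph{irreducible}: no subspace other than $0$ and $\R^n$ is invariant under all $E_j$.
\item[A2] The matrix $\Psi=\sum_j\phi_jE_j$ is Hurwitz.
\end{enumerate}
Assumption A1 always holds for scalar agents. The deciding condition will be the existence of $P\succ0$ such that
\begin{equation}\label{eq:lmi}
E_j^TP+PE_j\preceq0,\qquad j=1,\dots,m.
\end{equation}

A \emph{run} of type $j$ and length $r$ is a path of $r$ agents of type $j$ in $\mathscr G_P$, each having exactly two proportional links, both of weight one. On a unit-weight ring it is just $r$ consecutive agents of that type.

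\begin{defn}\label{def:draw}
A pair $(\cS,\cU)$ of subsets of $(0,\infty)^2$ is \emph{drawable} if for every $d\ge2$ there are $r,\delta,c,C>0$ with the following property. Take any number $N$ of agents and any connected $\mathscr G_P$ such that
\begin{itemize}
\item the weighted degrees of $\mathscr G_P$ are at most $d$;
\item each type has a run of length at least $r$;
\item the fraction of each type $j$ is within $\delta$ of $\phi_j$.
\end{itemize}
Then there is a connected $\mathscr G_I$, with at most $CN$ links and $\|\LI\|\le C$, such that $a\le-c$ on $\cS$ and $a\ge c$ on $\cU$.
\end{defn}

\section{Stability Analysis}\label{sec:an}

We first reduce the problem to a finite model whose size does not depend on $N$. We then make this model unstable at one chosen point while keeping it stable on $\cS$.

Fix disjoint compact sets $\cS,\cU\subset(0,\infty)^2$ and a compact rectangle $\cW\subset(0,\infty)^2$ containing them. We use the coordinates $p=\sigma_P$ and $\tau=\sqrt{\sigma_I}$.

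\subsection{Reduced dynamics}

Let $\mathcal C$ be the convex hull of the types. For $B\in\mathcal C$ put $\widetilde B=\diag\{B,B^T\}$.

\begin{defn}
A \emph{cell} of size $k$ consists of $k$ \emph{slots} $(B_l,\mu_l)\in\mathcal C\times[0,1]$ and a matrix $\Gamma\in\C^{k\times k}$ with $\He\Gamma\succeq0$. Its state matrix is
\begin{equation}\label{eq:cell}
M(p,\tau)=\diag\{\widetilde B_l-p\mu_l\}_{l=1}^k-\tau\,\Gamma\otimes I_{2n}.
\end{equation}
\end{defn}

A slot represents a mode of the integral layer, which sees a mixture $B_l$ of the types and a Rayleigh quotient $\mu_l$ of $\LP$. The transposed blocks are included because an undirected layer can imitate a nonsymmetric $\Gamma$ only together with $\Gamma^T$.

\begin{prop}\label{prop:real}
If some cell is Hurwitz at every point of $\cS$ and unstable at every point of $\cU$, then $(\cS,\cU)$ is drawable.
\end{prop}
\begin{pf*}{Proof.}
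See Appendix~\ref{app:real}.
\end{pf*}

\subsection{Nearly marginal cells}

\begin{lem}\label{lem:dual}
If \eqref{eq:lmi} has no solution $P\succ0$, some cell with all $\mu_l=0$ is unstable at $\tau=1$.
\end{lem}
\begin{pf*}{Proof.}
Suppose that $P\succeq0$ satisfies \eqref{eq:lmi} and $Pv=0$. Then $v^T(E_j^TP+PE_j)v=0$, so $PE_jv=0$. Thus $\ker P$ is invariant, and A1 forces $P=0$. By compactness of $\{P\succeq0:\tr P=1\}$, there is $\gamma>0$ such that the inequalities
\begin{equation}\label{eq:shift}
(E_j-\gamma)^TP+P(E_j-\gamma)\preceq0,\quad j=1,\dots,m,
\end{equation}
also have no nonzero solution $P\succeq0$. Averaging \eqref{eq:shift} with the weights $\phi_j$ and using A2 shows that every symmetric solution is positive semidefinite. So the only symmetric solution is zero.

Let $T_j(Z)=(E_j-\gamma)Z+Z(E_j-\gamma)^T$. We have shown that the convex cone $\{\sum_jT_j(Z_j):Z_j\succeq0\}$ lies in no closed half-space. It therefore contains every symmetric matrix, in particular $-\sum_jT_j(I)$. Hence $\sum_jT_j(Z_j)=0$ for some $Z_j\succeq I$.

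Write each $Z_j$ as a sum of terms $\xi_l\xi_l^T$, and set $B_l=E_j$ for these indices. Let $X$ and $Y$ have rows $\xi_l^T$ and $\xi_l^T(B_l-\gamma)^T$. Then $X$ has a left inverse $X^+$, and $X^TY$ is skew-symmetric. The matrix
\[
\Gamma=YX^+-(YX^+)^T-(X^+)^TX^TYX^+
\]
is skew-symmetric and satisfies $\Gamma X=Y$. So the stacked vector $(\xi_l)$ is an eigenvector of $\diag\{B_l\}-\Gamma\otimes I_n$ with eigenvalue $\gamma$. This matrix is a direct summand of $M$ at $\tau=1$.
\end{pf*}

We distinguish \emph{Case A}, in which $\mathcal C$ contains an unstable matrix, from \emph{Case B}, in which it does not.

\begin{lem}\label{lem:core}
Suppose that \eqref{eq:lmi} has no solution $P\succ0$, and let $(p_0,\tau_0)\in\cW$. There are cells $M_q(\tau)$ of a common size, with all $\mu_l=0$, which are Hurwitz and uniformly bounded on $\cW$, and real numbers $\rho_q\to\infty$ and $\nu_q\to\nu_*$, such that
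\begin{align}
\|(\ii\nu-M_q(\tau))^{-1}\|&\le\rho_q\quad\text{on }\R\times\cW,\label{eq:up}\\
\|(\ii\nu_q-M_q(\tau_0))^{-1}\|&>\rho_q/2.\label{eq:low}
\end{align}
Moreover, $\He\Gamma_q\succeq\kappa_qI$, where $\kappa_q=\kappa/\rho_q$ in Case A and $\kappa_q=\kappa$ in Case B, for a constant $\kappa>0$.
\end{lem}
\begin{pf*}{Proof.}
In Case A, move from $\Psi$ along a segment towards an unstable matrix of $\mathcal C$. Let the Hurwitz matrices $B_q$ approach the first point that is not Hurwitz. Then $\rho'_q=\max_\nu\|(\ii\nu-\widetilde B_q)^{-1}\|$ tends to infinity. Let $\nu_q$ be a maximizer. Take the single slot $(B_q,0)$ and $\Gamma_q=1/(4\bar\tau\rho'_q)$, where $\bar\tau=\max_\cW\tau$. The term $\tau\Gamma_q$ moves singular values by at most $1/(4\rho_q')$. So \eqref{eq:up} and \eqref{eq:low} hold with $\rho_q=4\rho_q'/3$.

In Case B, Hurwitz matrices are dense in $\mathcal C$. Indeed, along a segment starting at $\Psi$, the polynomial $\det(B\otimes I+I\otimes B)$ has finitely many zeros, and elsewhere $B$ has no imaginary eigenvalue. We can thus perturb the cell of Lemma~\ref{lem:dual} so that it stays unstable at $\tau=1$, all $B_l$ are Hurwitz and $\He\Gamma\succ0$.

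Replace $\Gamma$ by $\Gamma_\theta=(1-\theta)I+\theta\Gamma$, with $\theta\in[0,1]$. For $\tau$ outside some compact interval $J\subset(0,\infty)$, these cells are Hurwitz and their resolvents on the imaginary axis are uniformly bounded. For $\theta=0$ the cell is Hurwitz for all $\tau>0$. So there is a least $\theta_*>0$ at which it fails to be Hurwitz for some $\tau$.

Let $\theta_q\uparrow\theta_*$. The supremum $\rho_q$ of the resolvent norm over all $\nu\in\R$ and all $\tau>0$ tends to infinity. For large $q$ it is attained at some $(\nu_q,\tau_q)$ with $\tau_q\in J$. Take $\Gamma_q=(\tau_q/\tau_0)\Gamma_{\theta_q}$, which moves the maximum to $\tau_0$.

In both cases $\nu_q$ is bounded, and we pass to a subsequence.
\end{pf*}

\subsection{Filters that select the gains}

A \emph{filter} consists of a complex linear system
\begin{equation}\label{eq:skel}
\dot\xi=-\Gamma\xi+\mathsf Bu,\qquad y=\mathsf C\xi+\mathsf Du,
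\end{equation}
called its \emph{skeleton}, and one slot for each coordinate of $\xi$. We require that the matrix \eqref{eq:cell} be Hurwitz on $\cW$, and that
\begin{equation}\label{eq:gain}
\tfrac{d}{dt}\|\xi\|^2\le g^2\|u\|^2-\|y\|^2
\end{equation}
along \eqref{eq:skel} for some $g>0$. We then say that the filter has \emph{cost} at most $g$. Its transfer function is
\[
F(\lambda,p,\tau)=\mathsf D\otimes I+\tau(\mathsf C\otimes I)(\lambda-M)^{-1}(\mathsf B\otimes I),
\]
which is bounded on $\ii\R\times\cW$. The cost bounds the gain of the skeleton. It need not bound $F$, since the slots may amplify.

Multiplying $\xi$ by a scalar does not change $F$. Hence products and sums of filters are filters, with costs at most $g_1g_2$ and $g_1+g_2$. To see this, use the storage $g_2^2\|\xi_1\|^2+\|\xi_2\|^2$ for $F_2F_1$, and the storage $(g_1+g_2)(\|\xi_1\|^2/g_1+\|\xi_2\|^2/g_2)$ for $F_1+F_2$. A constant $\mathsf D\otimes I$ has cost at most $\|\mathsf D\|$.

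Let $\mathfrak A_\R$ be the real unital algebra generated by the $\widetilde E_j$, and $\mathfrak A$ its complexification. The family $\{E_j^T\}$ is also irreducible, so $\mathfrak A_\R$ acts faithfully on a sum of two irreducible spaces. Thus $\mathfrak A_\R$ and $\mathfrak A$ are semisimple. A filter whose skeleton has one input and one output is called \emph{scalar}. Its values lie in $\mathfrak A$.

\begin{lem}\label{lem:peak}
Suppose that the types are not all equal. Let $(p_0,\tau_0)\in\cW\setminus\cS$, $|\nu_*|\le R$, $Y\in\mathfrak A$ and $\eta>0$. There is a scalar filter with
\[
\|F(\ii\nu_*,p_0,\tau_0)-Y\|\le\eta
\]
and $\|F\|\le\eta$ on $\ii[-R,R]\times\cS$. In Case A it can be chosen with cost at most $\eta$.
\end{lem}
\begin{pf*}{Proof.}
See Appendix~\ref{app:peak}.
\end{pf*}

\subsection{Main Result}

\begin{thm}\label{th:main}
Let the types satisfy A1 and A2.
\begin{enumerate}
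\item[i)] If \eqref{eq:lmi} has a solution $P\succ0$, then $\mathcal D=(0,\infty)^2$ for every network \eqref{eq:loop} of these types with connected layers and Hurwitz $\Psi_{11}$.
\item[ii)] Otherwise, every pair of disjoint compact sets $\cS,\cU\subset(0,\infty)^2$ is drawable in the sense of Definition~\ref{def:draw}.
\end{enumerate}
\end{thm}
\begin{pf*}{Proof.}
Part i) is the usual energy argument. Suppose that $s$ is an eigenvalue with $\re s\ge0$. Multiply \eqref{eq:eig} by $x^*(I\otimes P)$ and take real parts. All four terms are nonnegative, so $x^*(\LP\otimes P)x=0$. Then $x=\one\otimes v$, contrary to Proposition~\ref{prop:eig}.

For ii), A2 shows that the types are not all equal. We may assume that $\cU$ is nonempty. It suffices to find, for each $(p_0,\tau_0)\in\cU$, a cell that is unstable there and Hurwitz on $\cS$. Indeed, instability is an open condition, so the unstable sets of finitely many such cells cover $\cU$. Proposition~\ref{prop:real} then applies to their direct sum.

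\emph{Choice of the filter.} Take the cells of Lemma~\ref{lem:core}, of size $k$. Their resolvents belong to the semisimple algebra $\mathfrak M=\C^{k\times k}\otimes\mathfrak A$. The form $\tr(XY)$ is nondegenerate on $\mathfrak M$, because its null space is an ideal of nilpotent matrices. Hence there is $C_0$ with the following property: for each nonzero $X\in\mathfrak M$, some $Y\in\mathfrak M$ of norm one gives $XY$ an eigenvalue of modulus at least $\|X\|/C_0$. Dividing $Y$ by this eigenvalue yields $\Delta\in\mathfrak M$ with
\begin{equation}\label{eq:radius}
\|\Delta\|\le C_0/\|X\|,\qquad\det(I-X\Delta)=0.
\end{equation}

By \eqref{eq:low}, we can choose $\lambda_q\to\ii\nu_*$ with $\re\lambda_q>0$ such that $X_q=(\lambda_q-M_q(\tau_0))^{-1}$ has norm above $\rho_q/2$. Let $\Delta_q$ be given by \eqref{eq:radius}.

Fix $R>1+\sup_{q,\cW}\|M_q\|$, and a basis $\{Y_\alpha\}$ of $\mathfrak M$ made of Kronecker products of matrix units with elements of $\mathfrak A$. Given $\eta>0$, Lemma~\ref{lem:peak} provides filters $F_\alpha$ with $k$ inputs and $k$ outputs. They are within $\eta$ of $Y_\alpha$ at $(\ii\nu_*,p_0,\tau_0)$, and have norm at most $\eta$ on $\ii[-R,R]\times\cS$.

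For small $\eta$ and then large $q$, the values $F_\alpha(\lambda_q,p_0,\tau_0)$ are within $2\eta$ of $Y_\alpha$ and still form a basis. So there is a filter $F=\sum_\alpha c_\alpha F_\alpha$ with
\begin{equation}\label{eq:F}
\tau_0F(\lambda_q,p_0,\tau_0)=\Delta_q,\qquad\sum\nolimits_\alpha|c_\alpha|\le C_1/\rho_q,
\end{equation}
where $C_1$ does not depend on $\eta$ or $q$. The cost of $F$ is at most $C_1\eta/\rho_q$ in Case A. In Case B it is $O(1/\rho_q)$ for fixed $\eta$. In both cases it is at most $\kappa_q$ for small $\eta$ and large $q$.

\emph{Closing the loop.} Connect the skeleton of $F$ to $\dot\zeta=-\Gamma_q\zeta+y$ by setting $u=\zeta$. From \eqref{eq:gain},
\[
\tfrac d{dt}\bigl(\|\zeta\|^2+\kappa_q^{-1}\|\xi\|^2\bigr)\le-\kappa_q^{-1}\|\kappa_q\zeta-y\|^2\le0 .
\]
After $\xi$ is rescaled, the interconnection therefore defines a cell. Its eigenvalues in $\re\lambda\ge0$ are the zeros of
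\[
\det\bigl[I-(\lambda-M_q(\tau))^{-1}\tau F(\lambda,p,\tau)\bigr].
\]
By \eqref{eq:radius} and \eqref{eq:F}, the cell is unstable at $(p_0,\tau_0)$.

Now let $(p,\tau)\in\cS$ and $\lambda=\ii\nu$. For $|\nu|\le R$, the loop gain is at most $\tau C_1\eta$, by \eqref{eq:up} and \eqref{eq:F}. For $|\nu|>R$ the resolvent has norm at most one, so the loop gain is $O(1/\rho_q)$ for fixed $\eta$. Both bounds are below one for small $\eta$ and large $q$. By the small-gain theorem, the cell is Hurwitz on $\cS$.
\end{pf*}

\begin{rem}
Neither irreducibility nor the runs can simply be dropped from ii).
\begin{itemize}
\item Take the reducible types $\diag\{1,2\}$ and $\diag\{-3,-6\}$ in equal proportions. The second coordinates form a time-scaled copy of the first. So instability at $(\sigma_P,\sigma_I)$ forces instability at $(2\sigma_P,4\sigma_I)$ or at $(\sigma_P/2,\sigma_I/4)$, whatever the layers.
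\item Let the scalar types $1$ and $-3$ alternate on a unit-weight ring. Pairing neighbours shows that $\sigma_P\LP-\widehat A\succ0$ for $\sigma_P>3/2$. By \eqref{eq:eig}, these gains give consensus for every connected integral layer.
\end{itemize}
\end{rem}

\begin{cor}
Assume A1 and A2, with all $\phi_j>0$, and suppose that \eqref{eq:lmi} has no solution $P\succ0$. Assign types independently with probabilities $\phi_j$ to the nodes of a unit-weight ring $\mathscr G_P$. Fix disjoint compact sets $\cS,\cU\subset(0,\infty)^2$. With probability tending to one as $N\to\infty$, some integral layer makes the network stable on $\cS$ and unstable on $\cU$.
\end{cor}
\begin{pf*}{Proof.}
The fractions converge in probability to $\phi_j$, and runs of any fixed length occur with probability tending to one.
\end{pf*}

\subsection{Examples}

For scalar types with negative average, alternative ii) holds exactly when some type is unstable.

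The types in \cite{BdB} are
\[
\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
\begin{bmatrix}-1.5&0\\-1&-1\end{bmatrix},\quad
\begin{bmatrix}1&1\\0&0.5\end{bmatrix},
\]
with fractions $2/8$, $3/8$, $3/8$ and a Hurwitz average. The first has no invariant line and the third is unstable, so ii) applies. Replace each of the eight agents on their ring by $r$ consecutive copies. For large $r$, a suitable integral layer makes any given finite family of disjoint concentric annuli in the quadrant alternately stable and unstable. In particular, raising either gain can destroy and restore consensus any prescribed number of times. This agrees with the sufficient condition of \cite{BdB}, whose threshold on $\sigma_P$ grows like $N^2$ on these rings.

Unstable agents are not needed. Take the following pair, known from switched systems \cite{DM}:
\[
E_1=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\quad
E_2=\begin{bmatrix}-1&-10\\0.1&-1\end{bmatrix}.
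\]
It is irreducible, and every convex combination is Hurwitz. With $P_{11}=1$, $P_{12}=b$ and $P_{22}=c$, taking determinants in \eqref{eq:lmi} gives
\[
4c\ge8b^2+(1-c)^2,\qquad4c\ge8b^2+(10-c/10)^2 .
\]
These require $c<6$ and $c>17$ respectively. So ii) applies again.

\section{Curves that cannot bound a diagram}

Theorem~\ref{th:main} leaves a margin between $\cS$ and $\cU$, which may be as thin as we like. It cannot be removed, even for a disc or a rectangle. The next result needs no irreducibility.

\begin{thm}\label{th:rigid}
Let both layers be connected and $\Psi_{11}$ Hurwitz. Let $\mathcal Z\subset\C^2$ be an irreducible algebraic curve on which $|\sigma_I|\le C(1+|\sigma_P|)$ for some $C$. Then $\mathcal Z$ contains only finitely many boundary points of $\mathcal D$ in $(0,\infty)^2$. This applies to every ellipse and to every line along which $\sigma_P$ is not constant.
\end{thm}
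\begin{pf*}{Proof.}
The characteristic polynomial $\chi(s,\sigma_P,\sigma_I)$ of \eqref{eq:loop} is monic in $s$. At a boundary point it has roots $\pm\ii\omega$ with $\omega\ne0$, by Proposition~\ref{prop:eig}. Suppose that $\mathcal Z$ contains infinitely many such points. Then the algebraic subset of $\C\times\mathcal Z$ given by $\chi(s,\cdot)=\chi(-s,\cdot)=0$ contains an irreducible curve $\mathcal Y$ through a point with $s=\ii\omega\neq0$.

Suppose that $s\to\infty$ along a sequence in $\mathcal Y$. Then $\sigma_P\to\infty$ and $\sigma_I/s=o(\sigma_P)$. Since both $s$ and $-s$ are eigenvalues, we may assume $\re(s/\sigma_P)\ge0$. The block of \eqref{eq:eig} on $\one^\perp\otimes\C^n$ is
\[
\sigma_P\bigl[(s/\sigma_P+\LP)\otimes I_n+o(1)\bigr],
\]
and its inverse tends to zero. The off-diagonal blocks come from $\widehat A$ alone. So the Schur complement is $s-\Psi_{11}+o(1)$, which is invertible. This is a contradiction.

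Thus $s$ is bounded on $\mathcal Y$, and hence constant. As $\mathcal Y$ is unbounded, it contains a sequence with $\sigma_P\to\infty$ and $\sigma_I/(\ii\omega\sigma_P)\to\mu$. Changing the sign of $\omega$ if needed, we have $\re\mu\ge0$. Then $\LP+\mu\LI$ is invertible on $\one^\perp$. The Schur complement now tends to the invertible matrix $\ii\omega-\Psi_{11}$, again a contradiction.
\end{pf*}

\section{Conclusions}

For irreducible agent types with Hurwitz average, the inequality \eqref{eq:lmi} determines how much the integral layer matters for stability. When it is feasible, every connected layer works at all positive gains. When it is not, and the proportional layer has bounded degrees and long runs of each type, the integral layer can prescribe the diagram on any two disjoint compact sets. For such networks no monotonicity or interpolation rule for the gains holds for all integral layers.

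The constants in Definition~\ref{def:draw} do not depend on $N$, but we have not estimated them, and the integral weights are tuned to the target sets. It remains open how many agents a given diagram requires, and whether trees or unit weights suffice for the integral layer.

\appendix

\section{Proof of Proposition \ref{prop:real}}\label{app:real}

\emph{Step 1: making $\Gamma$ skew-Hermitian.} Write $\Gamma=\Gamma_0+Q^2$, where $Q=(\He\Gamma)^{1/2}$. Fix an integer $L$ and put $w=(\pi L)^{-1/2}$. For each integer $|j|\le L^2$, add $k$ slots $(\Psi,0)$ with coordinates $\xi_j$. Let the new $-\Gamma$ be the matrix of the system
\[
\dot\zeta=-\Gamma_0\zeta-wQ\sum\nolimits_j\xi_j,\qquad
\dot\xi_j=\ii(j/L)\xi_j+wQ\zeta .
\]
It is skew-Hermitian. Eliminating the added slots shows that the new eigenvalues in $\re\lambda\ge0$ are the points where
\begin{equation}\label{eq:bath}
\lambda-M+\tau Q^2\otimes\bigl[g_L\bigl((\lambda-\widetilde\Psi)/\tau\bigr)-I\bigr]
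\end{equation}
is singular, with $g_L(z)=w^2\sum_j(z-\ii j/L)^{-1}$.

On any half-plane $\re z\ge\epsilon>0$, comparison with an integral gives, uniformly,
\[
g_L(z)=\frac1\pi\int_{-L}^L\frac{d\nu}{z-\ii\nu}+O(1/L).
\]
The integral term has real part in $[0,1]$, and its imaginary part has modulus $\pi^{-1}\bigl|\log(|z+\ii L|/|z-\ii L|)\bigr|$. Hence $g_L\to1$ locally uniformly, and $|g_L(z)|\le C\log(2+|z|)$ for all $L$.

Since $\widetilde\Psi$ is Hurwitz, Cauchy's formula transfers both facts to the matrix function in \eqref{eq:bath}. So \eqref{eq:bath} is invertible for large $|\lambda|$, uniformly in $L$ and on $\cW$. On bounded sets it converges uniformly to $\lambda-M$. By Rouch\'e's theorem and compactness, for large $L$ the new cell is Hurwitz on $\cS$ and unstable on $\cU$.

\emph{Step 2: making the coupling real.} Now $\Gamma=-\ii H'$ with $H'$ Hermitian. Put $D'=\diag\{B_l-p\mu_l\}$. The cell is the direct sum of $D'+\ii\tau H'\otimes I_n$ and the transpose of $D'+\ii\tau\overline{H'}\otimes I_n$. The real symmetric matrix
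\[
H=\begin{bmatrix}\re H'&-\operatorname{Im}H'\\ \operatorname{Im}H'&\re H'\end{bmatrix}
\]
is similar to $\diag\{H',\overline{H'}\}$, through a transformation that mixes only the two copies of each index. So, with every slot listed twice, the cell has the same spectrum as
\[
M_0=\diag\{B_l-p\mu_l\}_{l=1}^k+\ii\tau H\otimes I_n ,
\]
where $k$ now denotes the new number of slots. By compactness, we may perturb the slots so that all $\mu_l>0$.

\emph{Step 3: placing the slots.} Choose coordinates in $\R^n$ with $\He\Psi\prec0$. Let $D=\widehat A-p\LP\otimes I_n$. For a unit vector $v\in\R^N$ put $A[v]=\sum_iv_i^2A_i$.

Consider the zero-sum unit vectors supported on $\ell$ consecutive interior nodes of a run. The value $v^T\LP v$ is $O(\ell^{-2})$ for a full sine period, and it is $3$ for a vector supported on two adjacent nodes. By connectedness, for large $\ell$ it takes each value $\mu_l$.

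Write $B_l=\sum_j\theta_{lj}E_j$ as a convex combination. Choose such a vector $v^{lj}$, with value $\mu_l$, in the run of type $j$. Keep all supports disjoint and non-adjacent. This uses a fixed number $r_0$ of nodes from each run. The vectors $v^l=\sum_j\theta_{lj}^{1/2}v^{lj}$ are orthonormal and have zero sum. The matrix $V$ with these columns satisfies
\begin{equation}\label{eq:compress}
(V^T\otimes I_n)D(V\otimes I_n)=\diag\{B_l-p\mu_l\}.
\end{equation}

\emph{Step 4: the other modes.} Take $N_0$ large, $\delta$ small and $r\ge\max(r_0,N_0)$. Form $G=\lfloor N/N_0\rfloor$ groups of nodes. Put the $mr_0$ nodes just used in the first group, and share the other nodes of each type as evenly as possible among all groups. If there are $N_j$ agents of type $j$, every group contains $N_j/G$ of them, up to an error $r_0+1$. So the group sizes lie in $[N_0/2,3N_0]$, and the fractions in each group are within $\delta+O(1/N_0)$ of $\phi_j$.

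In each group, consider the zero-sum vectors that are supported there and orthogonal to the columns of $V$. This space has codimension at most $k+1$ in the group. For a uniform unit vector $v$ in it, the mean of $\sum_{i\text{ of type }j}v_i^2$ is therefore within $\delta+O(1/N_0)$ of $\phi_j$. Apply Lemma~\ref{lem:known}~iii) and a union bound to a random orthonormal basis. For large $N_0$ and small $\delta$, we obtain a basis in which every vector satisfies $\He A[v]\preceq-c_0I$, with a fixed $c_0>0$. The same bound holds for the normalized indicator of the group.

We now decompose $\one^\perp$ orthogonally:
\begin{itemize}
\item $\mathcal V_0$ is the range of $V$;
\item $\mathcal V_l$, for $1\le l\le3N_0$, is spanned by the $l$-th basis vectors of the groups that have one;
\item $\mathcal V_*$ consists of the zero-sum vectors that are constant on each group.
\end{itemize}
The groups are disjoint and $\LP\succeq0$. Hence the compressions of $D$ associated with $\mathcal V_l$ for $l\ge1$, with $\mathcal V_*$ and with $\one$ all have Hermitian part at most $-c_0I$.

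\emph{Step 5: the integral layer.} Let $\Pi_l$ and $\Pi_*$ be the orthogonal projectors on these spaces. For large $h$ set
\[
\Omega=h\Pi_*+\sum\nolimits_{l\ge0}(h^2+lh)\Pi_l+\tfrac12VHV^T .
\]
Then $\Omega\one=0$, and $\Omega\succ0$ on $\one^\perp$. The matrix $\Omega^2-h^2(I-\one\one^T/N)$ is block diagonal over the groups. Its block for a group of size $g$ is $h^4(I-\one\one^T/g)+O(h^3)$. So, for $h$ above a bound independent of $N$, all off-diagonal entries of $\Omega^2$ are negative and $\Omega^2$ is a Laplacian.

Apply Lemma~\ref{lem:known}~ii) with $\epsilon=h^{-7}$. It gives a connected layer with $O(h^{14}N)$ links and $\|\LI-\Omega^2\|\le h^{-2}$. The square root $\Omega'=\LI^{1/2}$ satisfies
\[
\|\Omega'-\Omega\|\le\|\LI-\Omega^2\|^{1/2}\le1/h .
\]

From here on we omit the factors $\otimes I_n$. Split $x=x_0+x_\perp$ along $\one$ and $\one^\perp$. Write $z=\tau\Omega'y$ with $y$ of zero sum, and put $\zeta_\pm=(x_\perp\mp\ii y)/\sqrt2$. The homogeneous part of \eqref{eq:loop} becomes
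\[
\dot x_0=(Dx)_0,\qquad\dot\zeta_\pm=\pm\ii\tau\Omega'\zeta_\pm+(Dx)_\perp/\sqrt2,
\]
where $x=x_0+(\zeta_++\zeta_-)/\sqrt2$.

Apply Lemma~\ref{lem:avg} with the frequencies $0$, $\pm\tau h$ and $\pm\tau(h^2+lh)$. Their number is bounded independently of $N$, and $\|D\|\le\max_j\|E_j\|+2dp$. So the closed loop is similar to a block diagonal matrix plus an error $O(1/h)$, uniformly in $N$ and on $\cW$. By \eqref{eq:compress}, two of the blocks are $\ii\tau h^2+M_0/2$ and its complex conjugate. All other blocks have Hermitian part at most $-c_0I/2$.

On $\cS$, the spectra of all blocks lie strictly to the left of a line $\re s=-c$, with $0<c<c_0/2$. The set $\cU$ is covered by finitely many compact pieces, on each of which a line $\re s=c'>0$ avoids these spectra and has an eigenvalue to its right. On all these lines the resolvent of the block diagonal matrix is bounded independently of $h$ and $N$. For large $h$, the error cannot move an eigenvalue across them. Fixing such an $h$ completes the proof.

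\section{Proof of Lemma \ref{lem:peak}}\label{app:peak}

Let $\cF$ be the set of uniform limits of scalar filters on $\ii[-R,R]\times\cW$. It is a closed unital algebra. The limits of scalar filters whose costs tend to zero form a two-sided ideal $\cF_0$ of $\cF$.

\emph{Step 1: elementary filters.} Fix a slot $(B,\mu)$ and put $Z=(\lambda-\widetilde B+p\mu)/\tau$. Let $\Theta$ be a proper rational function whose only pole is $-L$, with $\sup_{\re z\ge0}|\Theta(z)|<g$. By the bounded real lemma, it has a minimal realization satisfying \eqref{eq:gain}. Give every coordinate the slot $(B,\mu)$. If $L\min_\cW\tau>\|B\|$, then $M$ is Hurwitz on $\cW$. So $\Theta(Z)$ is a filter of cost at most $g$.

Taking $\Theta(z)=Lz/(z+L)$ and letting $L\to\infty$ gives $Z\in\cF$. In particular,
\begin{equation}\label{eq:gens}
(\lambda-\widetilde E_j)/\tau\in\cF,\qquad(p/\tau)I\in\cF .
\end{equation}
To locate a point of $\cW$ we need a second scalar function. This is where A1 is used.

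\emph{Step 2: a simple algebra.} Let $\operatorname{ad}X=\Psi X-X\Psi$. Let $\mathfrak B$ be the real span of all nonempty products of the matrices $\operatorname{ad}^l(E_j-\Psi)$, $l\ge0$. It is nonzero because the types are not all equal. It is invariant under $\operatorname{ad}$, so conjugation by $e^{\theta\Psi}$ is an automorphism of $\mathfrak B$ for each real $\theta$.

These automorphisms preserve the largest nilpotent ideal $\mathfrak N$. So the proper subspace $\mathfrak N\R^n$ is invariant under $\Psi$ and $\mathfrak B$, hence under all $E_j$. By A1, $\mathfrak N=0$, and $\mathfrak B$ is semisimple. Its central idempotents are finite in number, so by continuity the automorphisms fix them. They therefore commute with all $E_j$, and each is $0$ or $I$ by A1. Thus $\mathfrak B$ is simple with unit $I$, and its centre is isomorphic to $\R$ or $\C$.

\emph{Step 3: scalar functions.} Let $\mathcal P\subset\cF$ be the algebra generated by the functions $(\lambda-\widetilde E_j)/\tau$. Taking differences, and then commutators with $(\lambda-\widetilde\Psi)/\tau$, eliminates $\lambda$. So for each product $X$ of Step 2, the algebra $\mathcal P$ contains a function
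\[
\tau^{-e}\diag\{X,Y^T\},\qquad Y\in\mathfrak B,\quad e\ge1 .
\]

Extending scalars from the centre to $\C$ turns $\mathfrak B$ and $\mathfrak B^T$ into full matrix algebras of the same order. The corresponding polynomial of Lemma~\ref{lem:known}~i) takes central values on both. By multilinearity, it is nonzero on some tuple of products in $\mathfrak B$. Evaluating it on the associated functions gives
\[
\tau^{-e}\diag\{X_1,X_2^T\}\in\mathcal P
\]
for some $e\ge1$, with $X_1,X_2$ central in $\mathfrak B$ and $X_1\ne0$.

The map $\diag\{X,Y\}\mapsto\diag\{Y^T,X^T\}$ reverses products and fixes the generators of $\mathcal P$. So $\tau^{-e}\diag\{X_2,X_1^T\}$ also lies in $\mathcal P$. Squaring the sum or the difference of these two functions gives
\[
\tau^{-2e}\diag\{X,X^T\}\in\mathcal P,\qquad X=(X_1\pm X_2)^2\ne0 .
\]

If $X$ is a real multiple of $I$, then $\tau^{-2e}I\in\cF$. Otherwise $X$ is diagonalizable with two non-real eigenvalues $\beta$ and $\bar\beta$. The spectrum of the last function then stays in two disjoint segments. By Runge's theorem, polynomials approximate $z/\beta$ near one segment and $z/\bar\beta$ near the other. So again $\tau^{-2e}I\in\cF$.

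The real functions $\tau^{-2e}$ and $p/\tau$ separate the points of $\cW$. By the Stone--Weierstrass theorem, $f(p,\tau)I\in\cF$ for every continuous $f$.

\emph{Step 4: the required filter.} By \eqref{eq:gens}, the values of elements of $\cF$ at $(\ii\nu_*,p_0,\tau_0)$ fill $\mathfrak A$. Take an element with value $Y$. Multiply it by a continuous $f$ that equals one at $(p_0,\tau_0)$ and vanishes on $\cS$. A filter within $\eta$ of the product proves the first assertion.

\emph{Step 5: small cost in Case A.} Let $B\in\mathcal C$ be unstable. Let $\Pi\in\mathfrak A_\R$ be the spectral projector of $\widetilde B$ for its eigenvalues with positive real part. On $\ii[-R,R]\times\cW$, the corresponding eigenvalues of $Z=(\lambda-\widetilde B)/\tau$ stay in the interior of a compact rectangle contained in $\re z\le-2\epsilon$, for some $\epsilon>0$. The other eigenvalues of $Z$ satisfy $\re z\ge0$.

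On the Riemann sphere, this rectangle and the set $\{\re z\ge-\epsilon\}\cup\{\infty\}$ are disjoint and compact, and their union has connected complement. Fix a large $L$. By Runge's theorem, rational functions $\Theta$ with only pole $-L$ converge uniformly to $1$ on the rectangle and to $0$ on the half-plane. Then $\Theta(Z)\to\Pi$, while the costs tend to zero by Step 1. So $\Pi\in\cF_0$.

The ideal that $\Pi$ generates in the semisimple algebra $\mathfrak A_\R$ is generated by a central idempotent. Like $\Pi$, this idempotent is nonzero on both irreducible summands, so it equals $I$. Hence the values of elements of $\cF_0$ at $(\ii\nu_*,p_0,\tau_0)$ also fill $\mathfrak A$. Repeating Step 4 inside $\cF_0$ gives a filter of cost at most $\eta$.

\end{document}
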